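\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\vol}{\operatorname{vol}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\noindent\ignorespaces}

\begin{document}
\begin{center}
{\LARGE\bf Real symmetric random matrices with an arbitrary\\[1mm] diagonal: the sharp error in Pastur's law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip .5cm
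\centerline{\bf Abstract}
\medskip

Let $W$ be an $N\times N$ real symmetric matrix with i.i.d.\ sub-Gaussian off-diagonal entries, centered and rescaled to variance $1/N$. We determine by how much Pastur's addition law for $W+D$ can fail when the real diagonal matrix $D$ may depend on $W$ in any way. With probability tending to one, the largest error in the eigenvalue counting function, over all $D$ and all energies, is $(\frac1{2\pi}+o(1))\sqrt N\log N$, and the largest excess of the log-determinant is $(\frac12+o(1))\sqrt N\log N$. The local law holds for all $D$ at once, for $0<\Im z\le1$, with error $C\sqrt{N\log N}/(N\Im z)$, and the factor $\sqrt{N\log N}$ is optimal.

\section{Introduction}

Since the work of Pastur \cite{Pastur}, the spectrum of a Wigner matrix plus a diagonal matrix has been computed from a single equation. Let $x_{ij}$, $i<j$, be i.i.d.\ real random variables whose law does not depend on $N$. We assume throughout that
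\begin{equation}\label{ass}
\E x_{12}=0,\qquad \E x_{12}^2=1,\qquad \E\exp(cx_{12}^2)<\infty\ \text{ for some }c>0 .
\end{equation}
Put $W_{ij}=W_{ji}=x_{ij}/\sqrt N$ and $W_{ii}=0$. For a real matrix $D=\diag(D_1,\dots,D_N)$ and $\Im z>0$, the equation
\begin{equation}\label{pastur}
m_D(z)=\frac1N\sum_{i=1}^N\frac1{D_i-z-m_D(z)}
\end{equation}
has a unique solution with $\Im m_D>0$. It is the Stieltjes transform of a probability measure $\nu_D$, the free convolution of the semicircle law with the empirical law of the $D_i$. The addition law says that $\nu_D$ approximates the spectral distribution of $W+D$. It is used in three situations.

\smallskip\noindent
1) $D$ is independent of $W$. This is Pastur's setting. The law is now known almost down to the eigenvalue spacing \cite{LSSY,KY}, recently with no regularity assumption on the deformation \cite{CEH}. For undeformed real Wigner matrices, Bourgade, Lopatto and Zeitouni \cite{BLZ} showed that the largest error of the counting function in the bulk is $(\sqrt2/\pi+o(1))\log N$.

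\smallskip\noindent
2) $D$ is an explicit function of $W$. The basic example is the Laplacian, $D_i=-\sum_jW_{ij}$. The addition law was derived for it in \cite{SMFL} in the Gaussian case and proved in \cite{BDJ}; see \cite{HL,CLO} for finer results. Cicuta and Orland \cite{CO} obtained it for general entries with replicas. They pointed out that Pastur's theorem does not apply, and attributed the success of the formula to the diagonal becoming independent of the other entries quickly enough. Their remark is the starting point of this paper.

\smallskip\noindent
3) $D$ is a function of $W$ about which little is known. The Hessian of an energy $\frac12\phi^TW\phi+\sum_iV_i(\phi_i)$ has the form $W+D$, and one needs it at a minimum, or along the path of an algorithm. Up to low rank terms the same is true of the TAP free energy \cite{FMM}. Here one wants the law for all $D$ simultaneously. For Gaussian matrices, estimates of this kind were proved by Jekel, Sandhu and Shi \cite{JSS} and by Pei \cite[Lemma D.11]{Pei}, by combining concentration at speed $N^2$ with a net of diagonal matrices. These are the closest earlier results we know. That argument does not identify the size of the error.

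\smallskip
We find the exact cost of arbitrary dependence. The error in Pastur's law is the signed measure
\[
\varrho_D=\sum_{i=1}^N\delta_{\lambda_i(W+D)}-N\nu_D .
\]
The suprema below run over all real diagonal matrices $D$, with no bound on their entries, and over all $E\in\mathbb R$.

\begin{theorem}\label{main}
Assume \eqref{ass}. As $N\to\infty$, in probability and for either sign,
\[
\frac{\sup_{D,E}\ \pm\varrho_D((-\infty,E])}{\sqrt N\log N}\longrightarrow\frac1{2\pi},
\qquad
\frac{\sup_{D,E}\int\log|\lambda-E|\,d\varrho_D(\lambda)}{\sqrt N\log N}\longrightarrow\frac12 .
\]
\end{theorem}

\begin{theorem}\label{local}
Assume \eqref{ass}. There are $c,C>0$, depending only on the law of $x_{12}$, such that with probability tending to one
\[
c\sqrt{N\log N}\le\sup_D\ \sup_{0<\Im z\le1}\ \Im z\,\big|\tr(W+D-z)^{-1}-Nm_D(z)\big|\le C\sqrt{N\log N}.
\]
For large $N$ the upper bound holds with probability at least $1-\ee^{-N}$.
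\end{theorem}

So the addition law needs no independence at all. Whatever rule produces $D$ from $W$, the Kolmogorov distance between the spectral distribution and $\nu_D$ is at most $(\frac1{2\pi}+o(1))N^{-1/2}\log N$, and some rule attains this value. The law of the Laplacian is one case, and the Hessian at every point $\phi$ is another. The constants in Theorem \ref{main} do not depend on the higher cumulants of the entries.

The constants have a simple explanation. In the bulk, at distance $\eta$ from the real axis, the real and imaginary parts of the log-determinant have variance about $\log(1/\eta)$. Their contributions from the scale $\eta$ decorrelate when the entries of $D$ move by $\sqrt\eta$, so there are about $\eta^{-N/2}$ effectively different diagonals. This is a logarithmically correlated landscape in $N$ dimensions, similar to the Gaussian ones studied with replicas in \cite{FS,FB}. A first moment count predicts a maximum $\sqrt N\log(1/\eta)$. The growth stops at $\eta\approx N^{-1/2}$, where a spectral window holds only $\sqrt N$ eigenvalues.

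The proof has three steps. All of them concern events of probability $\exp(-CN\log N)$, far below the range of the local laws quoted above.

In Sect.~2 we build the matrix one row at a time and move the spectral parameter so that the log-determinant becomes almost a martingale. This combines the classical decomposition by rows \cite{BS} with the method of characteristics, which goes back to \cite{Pastur} and was developed in \cite{vSW}; see \cite{HK} for another flow adapted to non-Gaussian entries. We also follow a product of two resolvents with different diagonals. For fixed deformations such products are treated in \cite{CEHK}.

Sect.~3 contains the estimates on quadratic forms which give the sharp constants.

In Sect.~4 we prove the theorems. The upper bounds come from counting diagonals. For the lower bounds we start with a cube of diagonals and, as each row is revealed, keep the part on which that row has the largest effect.

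\section{Exact representations along the minors}

\head{Notation.}
We write $\|A\|$ and $\|A\|_2$ for the operator and Hilbert--Schmidt norms. Conjugation, $\Re$ and $\Im$ act on matrices entrywise, and logarithms are principal. Constants in $O(\cdot)$ and $\lesssim$ depend only on the law of $x_{12}$, and $N$ is large.

Let $W_j$ be the upper left $j\times j$ block of $W$, and let $x_j=(x_{1j},\dots,x_{j-1,j})^T$. A quantity attached to step $j$ is \emph{predictable} if it is a function of $W_{j-1}$. For a matrix $A$ of size $j-1$ and a complex number $Q$ put
\[
\langle A\rangle=x_j^TAx_j-\tr A,\qquad \chi(Q)=\min(|Q|,|Q|^2).
\]
We use the parameters
\[
\eps=(\log N)^{-10},\qquad \Lambda=C_1N\log N,\qquad u=C_0^2\sqrt\Lambda,\qquad U=\eps^{-3}\sqrt N .
\]
The large constants $C_0,C_1$ are fixed in Sect.~4. The implied constants in Sects.~2 and 3 do not depend on them.

\head{Profiles.}
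It is convenient to use the terms of the sum \eqref{pastur} as coordinates. A \emph{profile} of length $k\le N$ consists of $v>0$ and real numbers $d_1,\dots,d_k$. For $j\le k$ define
\[
M_j=\frac1{d_j-\ii v},\qquad m_j=\frac1N\sum_{i\le j}M_i,\qquad \eta_j=v-\Im m_j,\qquad n_j=Nv\eta_j .
\]
Since $\Im M_j=v|M_j|^2$, we have
\[
t_j:=\frac{\eta_j}v=1-\frac1N\sum_{i\le j}|M_i|^2,\qquad
\Delta_j:=1-\frac{\eta_j}{\eta_{j-1}}=\frac{|M_j|^2}{Nt_{j-1}}=\frac{(v|M_j|)^2}{n_{j-1}}\le\frac1{n_{j-1}} .
\]
The profile is \emph{admissible} if $v\le2$ and $n_k\ge u$. It is \emph{regular} if in addition $n_k\ge U$. Both properties pass to initial segments. An admissible profile has $v\ge N^{-1/2}$ and $\eta_k\ge1/N$, and
\begin{equation}\label{sums}
\sum_{l<j\le k}\Delta_j\le\log\frac{n_l}{n_k}\le\log N,\qquad \sum_{j\le k}\frac{\Delta_j}{n_{j-1}}\le\frac1{n_k}.
\end{equation}

The matrix $B_j=W_j+\diag(d_1,\dots,d_j)-\ii v+m_j$ is a real symmetric matrix minus $\ii\eta_j$. Put
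\[
G_j=B_j^{-1},\qquad e_j=\frac1N\tr G_j-m_j,\qquad y_j=N\eta_je_j,
\]
\[
X_j=\tr\log B_j+\sum_{i\le j}\log M_i-\frac N2m_j^2,
\]
with $e_0=y_0=X_0=0$. The martingale which approximates $-X_k$ is
\[
S_k=\sum_{j\le k}Q_j,\qquad Q_j=\langle K_j\rangle,\qquad K_j=\frac{M_j}NG_{j-1}.
\]
The bound $\|K_j\|\le1/n_{j-1}$ always holds.

Since $\varrho_{D-E}$ is a translate of $\varrho_D$, we may take $E=0$ and $z=\ii\eta$ in the theorems. The \emph{profile of $(D,\eta)$} has length $N$ and is given by $v=\eta+\Im m_D(\ii\eta)$ and $d_i=D_i-\Re m_D(\ii\eta)$. By \eqref{pastur} it has $m_N=m_D(\ii\eta)$, $\eta_N=\eta$ and $B_N=W+D-\ii\eta$. Moreover
\begin{equation}\label{dict}
y_N=\eta\int\frac{d\varrho_D(\lambda)}{\lambda-\ii\eta},\qquad X_N=\int\log(\lambda-\ii\eta)\,d\varrho_D(\lambda).
\end{equation}
The second identity uses $N\int\log(\lambda-z)\,d\nu_D=\sum_i\log(D_i-z-m_D)+\frac N2m_D^2$, whose two sides have the same derivative and agree at infinity. Conversely, every admissible profile of length $N$ is the profile of $(\diag(d)+\Re m_N,\eta_N)$, by uniqueness in \eqref{pastur}.

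For the profile of $(D,\eta)$ we have $|m_N|^2\le N^{-1}\sum|M_i|^2<1$. Hence $v\le\eta+1$. The function $\omega(z)=z+m_D(z)$ satisfies
\begin{equation}\label{omega}
\frac{d\omega}{dz}(\ii\eta)=\Big(1-\frac1N\sum_iM_i^2\Big)^{-1}.
\end{equation}
This has positive real part, so $v=\Im\omega(\ii\eta)$ increases with $\eta$.

\head{Adding one row.}
In the rest of this section the step $j$ is fixed. We omit the index $j-1$ from $G,\eta,n,e,y$ and the index $j$ from $M,\Delta,K,Q$.

\begin{lemma}\label{step}
Suppose that the profile is admissible and $|y|\le u/8$. Then $\|K\|_2^2\le2\Delta$. With
$\mathcal R=\Delta+\Delta|y|^2/n+\chi(Q)+\chi(\langle\eta GK\rangle)$ we have
\begin{align}
X_j-X_{j-1}&=-Q-\kappa_j+O(\mathcal R),\label{Xstep}\\
y_j&=ay+\langle A\rangle+O(\mathcal R).\label{ystep}
\end{align}
Here $\kappa_j\ge0$, and $\kappa_j\lesssim\chi(Q)\log N$ if $\|W\|\le N$. The number $a$ and the matrix $A$ are predictable, and
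\begin{equation}\label{fd}
\tfrac12\le|a|\le1,\qquad \|A\|\lesssim1/n,\qquad \|A\|_2^2\lesssim1-|a|^2+\Delta|y|^2/n^2 .
\end{equation}
\end{lemma}

The last inequality bounds the noise in \eqref{ystep} by the damping. It prevents the loss of a logarithm, which would be fatal for both theorems.

\begin{proof}
Put $\mu=M/N$, $h=x_j/\sqrt N$ and $\hat G=(B_j-\mu)^{-1}$. The Schur complement formula and the resolvent identity give
\begin{equation}\label{schur}
\hat G=G\oplus0+\gamma pp^T,\qquad G_j=\hat G-\mu\hat GG_j=\hat G-\mu\hat G^2+\mu^2\hat G^2G_j,
\end{equation}
where $p=(-Gh,1)$ and $\gamma=M/(1-Me-Q)$. We have $|e|\le v/8$, so $|Me|\le1/8$. Also $|Me|^2=\Delta|y|^2/n$ and $|\mu|/\eta=v|M|/n=\sqrt{\Delta/n}\le1/n$. From $\Im G=\eta G\bar G$ we get
\begin{equation}\label{ward}
\eta\big(1+\|G\|_2^2/N\big)=v+\Im e\le2v .
\end{equation}
This proves $\|K\|_2^2\le2\Delta$. Since $\|\gamma pp^T\|\le\|\hat G\|+\|G\|\le2/\eta$, it also gives $|\mu|^2\|\hat G\|_2^2\lesssim\Delta$. Next we claim that
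\begin{equation}\label{cross}
|\mu|\,\|\gamma pp^T\|\lesssim\Delta+\chi(Q).
\end{equation}
This is clear if $|Q|>1/2$. Otherwise $|\gamma|\le3|M|$ and $\eta\|p\|^2=\eta+\Im h^TGh\le2v+|Q/M|$. The left side is then at most $3(v|M|/n)(2v|M|+|Q|)\lesssim\Delta+|Q|^2$.

\emph{The log-determinant.} The number $1/\gamma$ has imaginary part at most $-\eta$, and $\tr\log(B_j-\mu)-\tr\log B_{j-1}=\log(1/\gamma)$. The branch is checked by letting the imaginary part of the spectral parameter tend to infinity. Expanding in $\mu$ and using \eqref{cross} and $N|\mu|^2\le\Delta$, we obtain
\[
X_j-X_{j-1}=\log(1-Me-Q)+Me+O(\Delta+\chi(Q)).
\]
If $|Q|\le1/2$, this is \eqref{Xstep} with $\kappa_j=0$. If $|Q|>1/2$, it is \eqref{Xstep} with $\kappa_j$ the negative part of $\log|1-Me-Q|$. In that case $\|W\|\le N$ implies $1/2\le|M|(N^2+1)/\eta$. Then $|1-Me-Q|=|M/\gamma|\ge|M|\eta\ge N^{-5}$, which bounds $\kappa_j$.

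\emph{The trace.} Let $g=\eta M(1+\tr G^2/N)$, so that $|g|\le2v|M|\le2$. By \eqref{schur} and \eqref{cross},
\[
N\eta(e_j-e)=\frac{g+\langle\eta GK\rangle}{1-Me-Q}-g+O(\Delta+\chi(Q))=gMe+\langle A\rangle+O(\mathcal R),
\]
where $A=\eta GK+gK$. If $|Q|+|\langle\eta GK\rangle|\le1/2$, the second equality is a Taylor expansion. Otherwise it holds because the fraction equals $\eta\tr(\gamma pp^T)$ and has modulus at most $2$. Clearly $\|A\|\le3/n$. By \eqref{ward},
\[
\alpha:=N(|\mu|^2-\mu^2)+\tr K\bar K-\tr K^2=\Delta\Big(1+\frac{\Im e}v\Big)-\frac{gM}{N\eta}.
\]
We have $|\alpha|\le4\Delta$ and $\Re\alpha=2N(\Im\mu)^2+2\|\Im K\|_2^2\ge0$. Now use $y_j=(1-\Delta)N\eta e_j$, $|e|/v=|y|/n$ and $\Delta|y|\le1$. They give \eqref{ystep} with $a=\ee^{-\alpha}$, and $1-|a|^2\ge\Re\alpha$.

It remains to bound $\|A\|_2$. For a number $s$ and a matrix $B$ define the linear map
\[
\Phi(s,B)=\eta GB+\eta M\big(s+\tr(GB)/N\big)G .
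\]
Then $A=\Phi(\mu,K)$. By \eqref{ward}, $\|\Phi(s,B)\|_2\le3\|B\|_2+\sqrt{2N}|s|$ and
\[
\Phi(\bar\mu,\bar K)=\bar\mu\Im G+\frac{|M|^2}N(v+\Im e)G=\Im K+\bar M(\Im e)K .
\]
Since $A=\Phi(\bar\mu,\bar K)+2\ii\,\Phi(\Im\mu,\Im K)$, we get $\|A\|_2^2\lesssim\Re\alpha+|Me|^2\Delta$. This proves \eqref{fd}.
\end{proof}

\head{Two resolvents.}
Take two regular profiles of the same length, and mark the second with primes. Put
\[
P_j=1+\frac1N\tr G_jG'_j,\qquad w_j=w_j(M,M')=1-\frac1N\sum_{i\le j}M_iM'_i,\qquad r_j=N\eta_j\eta'_j\Big(P_j-\frac1{w_j}\Big).
\]
By the Cauchy--Schwarz inequality, $\Re w_j\ge\sqrt{t_jt'_j}$. Everything we prove about these quantities also holds, with the same proof, when all primed quantities are replaced by their complex conjugates. We call this the \emph{conjugate case}.

\begin{lemma}\label{two}
Suppose that $|y|,|y'|\le u/8$. Then
\[
r_j=ar_{j-1}+\langle A_0\rangle+O\Big(\frac1U+(\Delta+\Delta')\Big(u+\frac{|r_{j-1}|^2}U\Big)+\sum_{s=1}^5\chi(\langle A_s\rangle)\Big).
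\]
Here $a$ and $A_0,\dots,A_5$ are predictable, $\frac12\le|a|\le1$, $\|A_s\|\lesssim1/U$ and $\|A_s\|_2^2\lesssim\Delta+\Delta'$.
\end{lemma}

\begin{proof}
Omit the index $j-1$ from $P,w,r$. By \eqref{schur} and $|\mu|^2\|\hat G\|_2^2\lesssim\Delta$,
\[
\tr G_jG'_j=\tr\hat G\hat G'-\mu\tr\hat G^2\hat G'-\mu'\tr\hat G\hat G'^2+O\big((\Delta+\Delta')/(\eta\eta')\big).
\]
Removing the hats in the second and third terms is a change of bounded rank, and costs $O(1/(U\eta\eta'))$. Fix a square root $\sigma$ of $\eta\eta'MM'$ and put
\[
A_1=K,\quad A_2=K',\quad A_3=\eta\eta'KG'G,\quad A_4=\eta\eta'K'GG',\quad A_5=\sigma GG'/N .
\]
These matrices obey the stated bounds. For $A_5$ use $\eta\eta'\|GG'\|_2^2\le\|G\|_2\|G'\|_2$. Let $g_3=\tr A_3$, $g_4=\tr A_4$, $g_5=\sigma P$, and $f=1-Me-Q$. Expanding $\tr\hat G\hat G'$ by \eqref{schur}, we find
\[
N\eta\eta'(P_j-P)=\frac{g_3+\langle A_3\rangle}f+\frac{g_4+\langle A_4\rangle}{f'}+\frac{(g_5+\langle A_5\rangle)^2}{ff'}-g_3-g_4+O(1/U).
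\]
Each fraction is $O(1)$, because $\|\gamma pp^T\|\le2/\eta$ and likewise with primes. By \eqref{ward},
\[
|g_3|\le2v|M|,\qquad |g_4|\le2v'|M'|,\qquad |g_5|^2\le4v|M|\,v'|M'| .
\]
Since $v|M|\cdot|Me|=\Delta|y|$, the terms of first order in $e,e'$ are $O((\Delta+\Delta')u)$. We expand the fractions if $\sum_s|\langle A_s\rangle|\le1/2$ and use their boundedness otherwise. Up to the error in the lemma, the right side becomes $\eta\eta'MM'P^2$ plus a combination of $\langle A_1\rangle,\dots,\langle A_5\rangle$ with bounded predictable coefficients.

We have $|MM'/(Nw)|\le\sqrt{\Delta\Delta'}$, and so $N\eta\eta'(1/w_j-1/w)=\eta\eta'MM'/w^2+O(\sqrt{\Delta\Delta'})$. Finally,
\[
\eta\eta'MM'\Big(P^2-\frac1{w^2}\Big)=\frac{2MM'}{Nw}\,r+\frac{MM'}{N^2\eta\eta'}\,r^2,
\qquad \frac{|MM'|}{N^2\eta\eta'}\le\frac{\sqrt{\Delta\Delta'}}U .
\]
The lemma follows with $a=(1-\Delta)(1-\Delta')(1+2MM'/(Nw))$.
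\end{proof}

\section{Quadratic forms}

Let $x$ be a vector of at most $N$ independent copies of $x_{12}$. The Hanson--Wright inequality \cite{RV} states that, for a real matrix $A$ and $\langle A\rangle=x^TAx-\tr A$,
\begin{equation}\label{hw}
\begin{gathered}
\Prob(|\langle A\rangle|>s)\le2\exp\big(-c\min(s^2/\|A\|_2^2,\ s/\|A\|)\big),\\
\E\,\ee^{s\langle A\rangle}\le\exp(Cs^2\|A\|_2^2)\quad\text{if }|s|\,\|A\|\le c .
\end{gathered}
\end{equation}
For complex matrices we apply it to the real and imaginary parts.

\head{Martingale bounds.}
The first lemma controls the sums which arise from Sect.~2.

\begin{lemma}\label{mart}
Let $A_j$ be predictable matrices, and let $n,V>0$ be deterministic. For each statement below, the probability that $\max_j\|A_j\|\le1/n$ and its hypothesis hold while its conclusion fails is $O(\ee^{-\Lambda})$.
\begin{itemize}
\item[(a)] If $\sum_j\|A_j\|_2^2\le V$, then $\max_k|\sum_{j\le k}\langle A_j\rangle|\lesssim\sqrt{V\Lambda}+\Lambda/n$.
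\item[(b)] If $\sum_j\|A_j\|_2^2\le V$ and $\max_j\|A_j\|_2^2\le1/n$, then $\sum_j\chi(\langle A_j\rangle)\lesssim V+\Lambda/n$.
\item[(c)] Let $Y_0=0$ and $Y_j=a_jY_{j-1}+\langle A_j\rangle$, with $a_j$ predictable and $\frac12\le|a_j|\le1$. If $\sum_j(\|A_j\|_2^2-1+|a_j|^2)_+\le V$, then $\max_k|Y_k|\lesssim\sqrt{(1+V)\Lambda}+\Lambda/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The hypotheses are predictable. Replacing $A_j$ by $0$ from the first violation on, we may assume that they always hold. Part (a) follows from \eqref{hw} and the maximal inequality for the exponential supermartingale.

In (b), write $\chi=\chi(\langle A_j\rangle)$ and condition on $W_{j-1}$. By \eqref{hw}, $\Prob(\chi>s)\le4\ee^{-cns}$ and $\E|\langle A_j\rangle|^4\lesssim\|A_j\|_2^4$. For small $c'$ this gives
\[
\E\,\ee^{c'n\chi}\le1+c'n\,\E\big[|\langle A_j\rangle|^2\ee^{c'n\chi}\big]\le1+Cn\|A_j\|_2^2 .
\]
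Multiply these bounds and apply Markov's inequality.

In (c), let $\pi_j=a_1\cdots a_j$. For each integer $0\le s\le N$ apply (a) to the predictable matrices $2^{-s}\pi_j^{-1}1_{\{|\pi_j|\ge2^{-s}\}}A_j$, with $2\Lambda$ in place of $\Lambda$. Their squared Hilbert--Schmidt norms sum to at most $1+V$, because $(1-|a_j|^2)|\pi_j|^{-2}=|\pi_j|^{-2}-|\pi_{j-1}|^{-2}$. Now $Y_k=\pi_k\sum_{j\le k}\pi_j^{-1}\langle A_j\rangle$, and we use the $s$ with $2^{-s}\le|\pi_k|<2^{1-s}$.
\end{proof}

\head{The exact Gaussian exponent.}
The constants in \eqref{hw} depend on the distribution of the entries. This dependence disappears for forms with zero diagonal and small operator norm.

\begin{lemma}\label{mgf}
If $A$ is real symmetric with zero diagonal and $\|A\|\le\eps^2$, then
\[
\log\E\exp(x^TAx)=(1+O(\eps))\|A\|_2^2+O(\eps).
\]
\end{lemma}

\begin{proof}
Let $T$ be the strictly lower triangular part of $2A$. Put $\xi=Tx$, $q=x^TAx=\sum_ix_i\xi_i$ and $V=\|T\|_2^2=2\|A\|_2^2$. Triangular truncation increases the operator norm by a factor $O(\log N)$ at most \cite{KP}. Hence $\|T\|^2=o(\eps^3)$.

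Let $\psi(s)=\log\E\,\ee^{sx_{12}}$. Since $\xi_i$ depends only on earlier coordinates of $x$,
\begin{equation}\label{one}
\E\exp\Big(aq-\sum_i\psi(a\xi_i)\Big)=1\qquad(a\in\mathbb R).
\end{equation}
By \eqref{ass}, $|\psi(s)-s^2/2|\lesssim\min(|s|^3,s^2)\lesssim\eps s^2+(s^2-\eps^2)_+$. For $a=1\pm\eps$ the variable $\Psi=\sum_i\psi(a\xi_i)-a^2V/2$ therefore satisfies
\[
|\Psi|\lesssim\eps V+\big|\|\xi\|^2-V\big|+\sum_i(\xi_i^2-\eps^2)_+ .
\]
For any fixed $C$, \eqref{hw} applied to $T^TT$ gives $\E\exp(C|\|\xi\|^2-V|/\eps)\le2\ee^V$. It also gives $\E\exp(\eps^{-3}\sum_{i\in J}\xi_i^2)\le\ee^{|J|}$ for every set $J$ of indices. Summing over $J$, we get
\[
\E\exp\Big(\eps^{-3}\sum_i(\xi_i^2-\eps^2)_+\Big)\le\big(1+\ee^{1-1/\eps}\big)^N\le2 .
\]
Thus $\E\,\ee^{|\Psi|/\eps}\le2\ee^{CV}$. H\"older's inequality and \eqref{one} yield
\[
\E\,\ee^q\le\ee^{aV/2}\big(\E\,\ee^{\Psi/\eps}\big)^{\eps/a}\quad(a=1+\eps),
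\qquad
1\le(\E\,\ee^q)^a\,\ee^{-a^2V/2}\big(\E\,\ee^{-\Psi/\eps}\big)^\eps\quad(a=1-\eps).
\]
These are the two required bounds.
\end{proof}

\head{The maximum of nearly orthogonal forms.}
We use a theorem of Klochkov and Zhivotovskiy \cite[Theorem 1.1]{KZ}. For a finite family of real symmetric matrices $A_l$, put
\[
Z=\max_l\langle A_l\rangle,\qquad H=\E\max_l\|A_lx\|,\qquad H_0=\max_l\|A_l\| .
\]
Let $\mathsf M$ be the sub-Gaussian norm of $\max_i|x_i|$, so that $\mathsf M\lesssim\sqrt{\log N}$. Then for $s\ge\max(\mathsf MH,\mathsf M^2H_0)$,
\begin{equation}\label{kz}
\Prob(Z-\E Z\ge s)\le\exp\Big(-c\min\Big(\frac{s^2}{\mathsf M^2H^2},\frac s{\mathsf M^2H_0}\Big)\Big).
\end{equation}

\begin{lemma}\label{sud}
Let $b\ge1/\eps$ and $L=\lceil\ee^{b^2/2}\rceil$. Let $A_1,\dots,A_L$ be real symmetric with zero diagonal. Suppose that $2\tr A_lA_{l'}=\delta_{ll'}+O(\eps)$ and $\|A_l\|\le\eps^2/(2b)$. Then $\E(b-Z)_+\lesssim b/\log N$.
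\end{lemma}

\begin{proof}
Put $q_l=x^TA_lx$. For $|s|\le2b$ and $l\ne l'$, Lemma \ref{mgf} gives
\[
\log\E\,\ee^{sq_l}=s^2/2+O(\eps b^2),\qquad \log\E\,\ee^{b(q_l+q_{l'})}=b^2+O(\eps b^2).
\]
Let $\delta$ be a large constant times $\sqrt\eps$, and let $\mathcal E_l=\{|q_l-b|\le\delta b\}$. Taking $s=(1\pm\delta)b$, we find
\[
\E[\ee^{bq_l};\mathcal E_l^c]\le2\exp\big(b^2/2-\delta^2b^2/2+C\eps b^2\big)\le\tfrac12\E\,\ee^{bq_l}.
\]
It follows that $\Prob(\mathcal E_l)=\exp(-b^2/2+O(\delta b^2))$. Also $\Prob(\mathcal E_l\cap\mathcal E_{l'})\le\exp(-b^2+O(\delta b^2))$. By the second moment method,
\[
\Prob\big(Z\ge(1-\delta)b\big)\ge\exp(-C\delta b^2).
\]
By \eqref{hw}, $\E\exp(b^2\|A_lx\|^2)\le\ee^{Cb^2}$, and hence $H\lesssim1$. With $s=b/\log N$, the right side of \eqref{kz} is at most $\exp(-cb^2/\log^3N)$. This is smaller than $\exp(-C\delta b^2)$, so $\E Z\ge(1-\delta)b-b/\log N$. Jensen's inequality gives
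\[
\E(Z-b)_+\le b^{-1}\log\Big(1+\sum_l\E\,\ee^{b(q_l-b)}\Big)\lesssim\eps b .
\]
The lemma follows from $\E(b-Z)_+=b-\E Z+\E(Z-b)_+$.
\end{proof}

\section{Large $N$}

\head{Estimates for all profiles at once.}
Let $K_j^\circ$ be $K_j$ with its diagonal removed, and put $S_k^\circ=\sum_{j\le k}\langle K_j^\circ\rangle$.

\begin{proposition}\label{unif}
For suitable $C_0,C_1$ there is an event $\Omega$, of probability at least $1-\ee^{-N}$, on which the following holds. For all $l\le k\le N$ and all admissible profiles of length $k$,
\begin{align}
&|y_k|\le u/8,\label{u1}\\
&X_k=-S_k-\kappa+O(u)\quad\text{with}\quad0\le\kappa\lesssim\Lambda\log N/n_k,\label{u2}\\
&|S_k-S_l|\lesssim u\sqrt{1+\log(n_l/n_k)} .\label{u3}
\end{align}
For all pairs of regular profiles of length $k$, and all $j\le k$,
\begin{align}
&\tr K_jK'_j=\frac{M_jM'_j}N\Big(\frac1{w_{j-1}}-1\Big)+O\Big(\eps\sqrt{\Delta_j\Delta'_j}\Big),\qquad
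\sum_{j\le k}\tr K_jK'_j=-\log w_k+O(1),\label{u4}\\
&|S_k-S'_k|\lesssim u\Big(1+\log\frac{|w_k(M,\bar M')|^2}{t_kt'_k}\Big)^{1/2},\label{u5}\\
&\|K_j-K_j^\circ\|_2^2\lesssim|M_j|^2/N+\eps\Delta_j,\qquad |S_k-S_k^\circ|\lesssim u .\label{u6}
\end{align}
The estimates \eqref{u4} also hold in the conjugate case.
\end{proposition}

\begin{proof}
\emph{Nets.} We include in $\Omega$ the event $\|W\|\le N$, which fails with probability at most $\ee^{-N^2}$. Take $(v,M_1,\dots,M_k)$ as coordinates on admissible profiles. They are bounded by $\sqrt N$. With $\mathbf M=\diag(M_1,\dots,M_j)$ we have $G_j\mathbf M^{-1}=1-G_j(W_j+m_j)$ and
\[
G_j-G'_j=(G_j\mathbf M^{-1})(\mathbf M-\mathbf M')(\mathbf M'^{-1}G'_j)+(m'_j-m_j)G_jG'_j .
\]
So $G_j$ is $N^C$-Lipschitz in these coordinates, with $C$ absolute. The same then holds for $y_k,S_k,S_k^\circ,r_k$, for the terms $\chi(\cdot)$ in Lemma \ref{step}, and for the deterministic bounds which we prove on them.

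The admissible profiles, the regular ones and their pairs have nets of mesh $N^{-C-1}$ with $\exp(O(N\log N))$ points. Choose $C_1$ so that these nets have at most $\ee^{\Lambda/2}$ points in total. It is then enough to prove each of these bounds for a fixed profile or pair, with a factor $2$ to spare and with failure probability $O(N\ee^{-\Lambda})$. At each stage we work on the event where the earlier bounds hold.

\emph{Proof of \eqref{u1}--\eqref{u3}.} Stop at the first $j$ with $|y_j|>C_0\sqrt\Lambda$. If $C_0\ge16$, then $C_0\sqrt\Lambda\le u/16$, and Lemma \ref{step} applies up to and including this step. By \eqref{sums} and Lemma \ref{mart}(b), the terms $\chi(\cdot)$ in $\mathcal R$ sum to $O(\log N+\Lambda/n_k)=O(\Lambda/n_k)$. By \eqref{sums} again,
\[
\sum_j\Delta_j|y_{j-1}|^2/n_{j-1}\le C_0^2\Lambda/u=\sqrt\Lambda,\qquad \sum_j\Delta_j|y_{j-1}|^2/n_{j-1}^2\le1 .
\]
Now \eqref{ystep}, \eqref{fd} and Lemma \ref{mart}(c), applied to a constant multiple of $A$, give $|y_j|\le C\sqrt\Lambda$ up to and including the stopping step. Here $C$ does not depend on $C_0$. For $C_0>C$ we never stop, and \eqref{u1} follows. Summing \eqref{Xstep} gives \eqref{u2}. Lemma \ref{mart}(a) and $\|K_j\|_2^2\le2\Delta_j$ give \eqref{u3}.

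\emph{Proof of \eqref{u4} and \eqref{u5}.} Lemma \ref{two} and Lemma \ref{mart}(b),(c), with $V=O(\log N)$, give
\[
|r_j|\lesssim u\log N+\frac{\log N}U\max_{i<j}|r_i|^2 .
\]
Since $u\log^2N=o(U)$, induction yields $|r_j|\lesssim u\log N\le\eps U$. As $\tr K_jK'_j=M_jM'_j(P_{j-1}-1)/N$, this is the first part of \eqref{u4}. The second part follows by summation, since $M_jM'_j/(Nw_{j-1})=1-w_j/w_{j-1}$ has modulus at most $\sqrt{\Delta_j\Delta'_j}\le1/U$. In the conjugate case it gives
\[
\sum_{j\le k}\|K_j-K'_j\|_2^2=\log\frac{|w_k(M,\bar M')|^2}{t_kt'_k}+O(1),
\]
and Lemma \ref{mart}(a) proves \eqref{u5}.

\emph{Proof of \eqref{u6}.} Consider a regular profile of length $j-1$, and omit this index. Replace $d_i$ by $d_i+\tau s_i$, where $s_i=\pm1$ and $0\le\tau\le\eps\eta$. Dots denote derivatives in $\tau$. Each $|M_i|$ at most doubles, so $|\dot m|\le4$ and $|\ddot m|\lesssim1/v$. Thus $\eta$ changes by a factor $1+O(\eps)$ and the profile stays admissible. By \eqref{u2} and \eqref{u3}, $|X|\lesssim u\log N$ along the path. Differentiation gives
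\begin{gather*}
\dot X=\sum_is_i(G_{ii}-M_i)+Ne\dot m,\\
\ddot X=-\tr\big(G(\diag(s)+\dot m)\big)^2+\sum_iM_i^2-N\dot m^2+Ne\ddot m .
\end{gather*}
By \eqref{u1} and \eqref{ward}, $|\ddot X|\lesssim Nv/\eta$. Since $u\log N\le\eps^2U\le\eps^2Nv\eta$, Taylor's formula gives
\[
|\dot X(0)|\lesssim\frac{u\log N}{\eps\eta}+\eps Nv\lesssim\eps Nv .
\]
Also $N|e|\le u/\eta\le\eps Nv$. Choose for $s_i$ the signs of the real parts of $G_{ii}-M_i$, and then those of the imaginary parts. We obtain $\sum_i|G_{ii}-M_i|\lesssim\eps Nv$. Each term is at most $2/\eta$, so $\sum_i|G_{ii}|^2\lesssim N+\eps Nv/\eta$. This is the first part of \eqref{u6}. It implies $\sum_j\|K_j-K_j^\circ\|_2^2\lesssim1$, and Lemma \ref{mart}(a) gives the second part.
\end{proof}

\head{The upper bound in Theorem \ref{local}.}
We work on $\Omega$. Given $D$, let $\eta_*$ be the value of $\eta$ at which the profile of $(D,\eta)$ has $n_N=u$. It exists and is less than $1$, because $v$ increases with $\eta$ and $v\ge\eta$. For $\eta_*\le\eta\le1$ the profile is admissible, and the bound follows from \eqref{dict} and \eqref{u1}. At $\eta_*$, \eqref{u1} also gives
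\begin{equation}\label{mass}
\int\frac{\eta_*^2}{\lambda^2+\eta_*^2}\,d|\varrho_D|(\lambda)\le N\eta_*(2\Im m_N+\Im e_N)\le3u .
\end{equation}
For $\eta<\eta_*$ we combine this with
\[
\eta\,\Big|\frac1{\lambda-\ii\eta}-\frac1{\lambda-\ii\eta_*}\Big|\le\frac{\eta_*^2}{\lambda^2+\eta_*^2}.
\]
The supremum in Theorem \ref{local} is therefore at most $4u$.\qed

\head{The upper bounds in Theorem \ref{main}.}
We keep the profile of $(D,\eta_*)$. An elementary expansion shows that
\[
\Big|\pi1_{\{\lambda\le0\}}+\Im\log(\lambda-\ii\eta_*)+\Re\frac{\eta_*}{\lambda-\ii\eta_*}\Big|\lesssim\frac{\eta_*^2}{\lambda^2+\eta_*^2}.
\]
By \eqref{dict}, \eqref{u1}, \eqref{u2} and \eqref{mass}, we have on $\Omega$
\[
\pi\varrho_D((-\infty,0])=\Im S_N+O(u).
\]
Next, $|\det(W+D)|\le|\det(W+D-\ii\eta_*)|$, and $\Im m_D(\ii\eta)\le v$ for $\eta\le\eta_*$. Hence
\[
\int\log|\lambda|\,d\varrho_D\le\Re X_N+N\int_0^{\eta_*}\Im m_D(\ii\eta)\,d\eta\le-\Re S_N+O(u).
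\]
Let $k$ be the last index with $n_k\ge U$, or $k=0$ if there is none. Then $n_k\le2U$, and \eqref{u3} gives $|S_N-S_k|\lesssim u\sqrt{\log\log N}=o(\sqrt N\log N)$. Fix $\zeta\in\{\pm1,\pm\ii\}$ and $\delta>0$. It remains to show that, with probability tending to one, all regular profiles of all lengths $k$ satisfy
\begin{equation}\label{goal}
\Re(\zeta S_k)\le(\tfrac12+2\delta)\sqrt N\log N .
\end{equation}

\emph{Cells.} Put $\tau=N^{-1/4}$, and round $v$ up to a multiple $v_0$ of $N^{-3}$. The points $vM_i/v_0$ lie on the circle $\Im\xi=v_0|\xi|^2$, within $N^{-2}$ of $M_i$. Move each of them towards $0$ along the shorter arc, to the first point $M_i^0$ whose signed arc length from $0$ is $l_i\tau$ with $l_i\in\mathbb Z$. Then $|M_i-M_i^0|\le2\tau$. Since $\sum|M_i|^2\le N$, we have $\sum l_i^2\lesssim N/\tau^2$. By a volume comparison there are at most $(C/\tau)^N$ such integer vectors.

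Write $(M,M')=N^{-1}\sum_{i\le k}M_i\bar M'_i$. Put two regular profiles in the same \emph{cell} if they have the same $k$, $v_0$ and $M^0$, and their values of $(M,M^0)$ lie in the same square of a grid of mesh $\tau^2$. The number of cells is at most
\begin{equation}\label{cells}
\exp\big(\tfrac14N\log N+CN\big).
\end{equation}
The identity
\[
(M,M')=(M-M^0,M'-M^0)+(M,M^0)+(M^0,M')-(M^0,M^0)
\]
shows that $(M,M')$ is constant up to $O(\tau^2)$ as $M$ and $M'$ range over one cell. So $t_k$, $t'_k$ and $w_k(M,\bar M')$ agree up to $O(\tau^2)$, while $t_k\ge U/(4N)\gg\tau^2$. By \eqref{u5}, $S_k$ varies by $O(u)$ within a cell. By \eqref{u6}, it is enough to bound $\Re(\zeta S_k^\circ)$ for one deterministic profile in each cell.

\emph{One profile.} Let $A_j=\Re(\zeta K_j^\circ)$ and $w=w_k(M,M)$. By \eqref{u4}, on $\Omega$,
\[
2\sum_j\|A_j\|_2^2\le\sum_j\big(\tr K_j\bar K_j+\zeta^2\Re\tr K_j^2\big)=-\log t_k-\zeta^2\log|w|+O(1).
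\]
We have $|w|\le2$ and
\[
\Re w=t_k+\frac2N\sum_{i\le k}(\Im M_i)^2\ge t_k+2v^2(1-t_k)^2\ge v^2/8 .
\]
Since $v\le2$ and $v^2t_k=n_k/N\ge N^{-1/2}$, both signs of $\zeta^2$ give $\sum_j\|A_j\|_2^2\le\frac14\log N+C$.

The bound $\sqrt N\|A_j\|\le2\sqrt N/U\le\eps^2$ always holds. So Lemma \ref{mgf}, applied row by row, gives
\[
\E\exp\Big(\sqrt N\Re(\zeta S_k^\circ)-(1+C\eps)N\sum_j\|A_j\|_2^2\Big)\le\ee^{C\eps N}.
\]
By Markov's inequality,
\[
\Prob\Big(\Omega\cap\big\{\Re(\zeta S_k^\circ)>(\tfrac12+\delta)\sqrt N\log N\big\}\Big)\le\exp\big(-(\tfrac14+\delta)N\log N+CN\big).
\]
A union bound with \eqref{cells} proves \eqref{goal}.\qed

\head{Selection of a diagonal.}
Put $\theta_j=(2U+N-j)/N$. Let $d$ be uniform in $[0,\eps]^N$, and fix $v$ so that the mean of $(d_1^2+v^2)^{-1}$ is $1-\theta_N$. Then $v=1+O(\eps^2)$ and $M_i=\ii+O(\eps)$. By Chebyshev's inequality the set
\[
\mathcal S=\{d\in[0,\eps]^N:\ |t_N-\theta_N|\le\eps\theta_N\}
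\]
has volume at least $\eps^N/2$. For $d\in\mathcal S$ the profile $(v,d)$ is regular, and
\[
t_j=(1+O(\eps))\theta_j,\qquad \Delta_j=(1+O(\eps))\sigma_j^2,\qquad\text{where }\ \sigma_j^2=\frac1{N\theta_{j-1}} .
\]

\begin{proposition}\label{select}
Let $\zeta\in\{\pm1,\pm\ii\}$. Let $l$ and $\beta$ be deterministic, with
\[
2\theta_N\le\theta_l\le\eps^4,\qquad 1\le\beta\le\log N,\qquad \beta^2\log(\theta_l/\theta_N)\le\log(\eps^4/\theta_N).
\]
With probability tending to one, there is $d\in\mathcal S$ such that
\[
\Re\big(\zeta(S_N^\circ-S_l^\circ)\big)\ge(1-o(1))\,\beta\sqrt N\log(\theta_l/\theta_N).
\]
\end{proposition}

\begin{proof}
For $l<j\le N$ put $A_j(d)=\Re(\zeta K_j^\circ)$, $q_j(d)=x_j^TA_j(d)x_j$ and $b_j=\beta\sqrt N\sigma_j$. Then $b_j\ge\eps^{-2}$ and $\|A_j(d)\|/\sigma_j\le2/(U\sigma_j)\le\eps^2/(2b_j)$.

\emph{Distant diagonals give nearly orthogonal forms.} Call $d,d'\in\mathcal S$ \emph{separated} at step $j$ if $\|d-d'\|^2\ge N\theta_{j-1}/\eps$. The coordinates $i\ge j$ contribute at most $\eps^2N\theta_{j-1}$ to $\|d-d'\|^2$. A separated pair therefore has
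\[
\Re w_{j-1}(M,\bar M')\ge\frac1{2N}\sum_{i<j}|M_i-M'_i|^2\gtrsim\theta_{j-1}/\eps .
\]
Every pair has $\Re w_{j-1}(M,M')\ge1$, and $w_{j-1}(M,\bar M)=t_{j-1}$. Also $1/N\le\eps\sigma_j^2$. We insert these facts, \eqref{u4} and \eqref{u6} in the identity
\[
2\tr\big(\Re(\zeta K)\Re(\zeta K')\big)=\Re\big(\tr K\bar K'+\zeta^2\tr KK'\big).
\]
On $\Omega$ we obtain, for all $d\in\mathcal S$ and all separated pairs,
\begin{equation}\label{orth}
2\|A_j(d)\|_2^2=(1+O(\eps))\sigma_j^2,\qquad \tr A_j(d)A_j(d')=O(\eps\sigma_j^2).
\end{equation}
Let $\mathcal G_j\supset\Omega$ be the event that \eqref{orth} holds. It depends only on $W_{j-1}$.

\emph{The surviving set.} Start from $\mathcal S_l=\mathcal S$. Let $\bar q_j$ be the largest number for which
\[
\mathcal S_j=\{d\in\mathcal S_{j-1}:\ q_j(d)\ge\bar q_j\}
\]
has volume at least $\ee^{-b_j^2/2}\vol\mathcal S_{j-1}$. The set $\mathcal S_j$ depends only on $W_j$. The part of $\mathcal S_{j-1}$ where $q_j>\bar q_j$ has relative volume at most $\ee^{-b_j^2/2}$. We have
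\[
\sum_{l<i<j}b_i^2\le\beta^2N\log(\theta_l/\theta_{j-1})\le N\log(\eps^4/\theta_{j-1}).
\]
The last inequality is affine in $\log\theta_{j-1}$ and holds at the endpoints $\theta_l$ and $\theta_N$. Hence $\vol\mathcal S_{j-1}\ge\frac12(\theta_{j-1}/\eps^2)^{N/2}$. A ball of squared radius $N\theta_{j-1}/\eps$ has volume at most $(C\theta_{j-1}/\eps)^{N/2}$. So two independent uniform points of $\mathcal S_{j-1}$ fail to be separated with probability at most $2(C\eps)^{N/2}$.

\emph{The gain at one step.} Given $W_{j-1}$, draw $L=\lceil\ee^{b_j^2/2}\rceil$ independent uniform points of $\mathcal S_{j-1}$, independently of $x_j$. Let $Z_j$ be the largest value of $q_j$ at these points. Since $\log L=o(N)$, they are pairwise separated with probability $1-o(1)$. Given $W_j$, the probability that $Z_j\le\bar q_j$ is at least $(1-\ee^{-b_j^2/2})^L\ge1/3$. Both events thus occur with conditional probability at least $1/4$. On $\mathcal G_j$, Lemma \ref{sud} applied to the matrices $A_j(d)/\sigma_j$ gives
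\[
\E\big[(b_j\sigma_j-\bar q_j)_+\,\big|\,W_{j-1}\big]\le4\,\E\big[(b_j\sigma_j-Z_j)_+1_{\rm separated}\,\big|\,W_{j-1}\big]\lesssim\frac{b_j\sigma_j}{\log N}.
\]
Multiply by $1_{\mathcal G_j}$, sum over $j$ and use Markov's inequality. With probability tending to one,
\[
\sum_{j>l}\bar q_j\ge(1-o(1))\sum_{j>l}b_j\sigma_j=(1-o(1))\,\beta\sqrt N\log(\theta_l/\theta_N).
\]
The set $\mathcal S_N$ has positive volume, and each of its points has $q_j(d)\ge\bar q_j$ for all $j>l$.
\end{proof}

\head{The lower bounds in Theorem \ref{main}.}
Apply Proposition \ref{select} with $\beta=1$ and with $l$ the first index such that $\theta_l\le\eps^4$. Then $\log(\theta_l/\theta_N)=(\frac12+o(1))\log N$. By \eqref{u3}, $|S_l|\lesssim u\sqrt{\log\log N}$. For a regular profile \eqref{u2} reads $X_N=-S_N+O(u)$. With \eqref{u6} we conclude that, for each $\zeta$ and with probability tending to one, some pair $(D,\eta)$ has
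\[
-\Re(\zeta X_N)\ge(\tfrac12-o(1))\sqrt N\log N .
\]
By \eqref{dict}, $\Re X_N$ and $-\Im X_N$ are the averages of $\int\log|\lambda-E|\,d\varrho_D(\lambda)$ and of $\pi\varrho_D((-\infty,E])$ against the probability measure $\eta\,dE/(\pi(E^2+\eta^2))$. The choices $\zeta=-1$ and $\zeta=\pm\ii$ give the lower bounds. This completes the proof of Theorem \ref{main}.\qed

\head{The lower bound in Theorem \ref{local}.}
Here we use up the volume of $\mathcal S$ on a bounded range of scales. Fix a large constant $R$. Let $l$ be the first index with $\theta_l\le R\theta_N$, and put $\beta^2=\log(\eps^4/\theta_N)/\log R$. Below, the implied constants do not depend on $R$. By Proposition \ref{select} and \eqref{u6}, with probability tending to one some $d\in\mathcal S$ has
\[
|S_N-S_l|\ge\tfrac12\sqrt{N\log N\,\log R}-Cu .
\]
Let $(D,\eta)$ be the corresponding pair, so that $\eta=(1+o(1))\theta_N$. Mark the profile of $(D,R\eta)$ with primes.

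As long as $\omega$ stays within $\eps$ of $\omega(\ii\eta)$, all terms of the sum \eqref{pastur} are $\ii+O(\eps)$, and \eqref{omega} has modulus at most $1$. By continuity, $|\omega(\ii R\eta)-\omega(\ii\eta)|\le R\eta$. Hence $|M'_i-M_i|\lesssim\theta_l$ and $v'=1+o(1)$, and the primed profile is regular. The numbers $t_l,t'_l,t'_N$ all lie between $\theta_l/2$ and $3\theta_l$, and $|w_l(M,\bar M')|\lesssim\theta_l$.

By \eqref{u5} and \eqref{u3}, $|S_l-S'_l|+|S'_N-S'_l|\lesssim u$. So \eqref{u2} gives
\[
|X_N-X'_N|\ge\tfrac12\sqrt{N\log N\,\log R}-Cu\ge u
\]
if $R$ is large enough. On the other hand, \eqref{dict} gives
\[
|X_N-X'_N|\le\int_\eta^{R\eta}\Big|\int\frac{d\varrho_D(\lambda)}{\lambda-\ii s}\Big|\,ds .
\]
The supremum in Theorem \ref{local} is therefore at least $u/\log R$.\qed

\section{Conclusion}

For real Wigner matrices with i.i.d.\ sub-Gaussian entries, Pastur's addition law holds for every diagonal at once. Its validity for the Laplacian does not rest on any special property of row sums. Dependence affects the accuracy of the law: the largest error of the counting function over all diagonals is $(\frac1{2\pi}+o(1))\sqrt N\log N$, whatever the higher cumulants of the entries.

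The selection argument shows that extremal diagonals exist, but it does not find them efficiently. We have not determined the next term of the expansion. The sub-Gaussian assumption enters through \eqref{hw} and the other estimates of Sect.~3, and the proof does not cover heavy tails or sparse matrices.

\end{document}
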